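# Optimal Convergence Rate of Delayed Sliding Mode Control for Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed sliding mode controllers reject a bounded matched disturbance exactly, using gains that stay finite until the state has vanished on a whole window of length $\eta$. This paper determines how fast such a feedback can converge, for a chain of $n$ integrators with exact measurements and an ideal actuator. Let the feedback be bounded, and let its Lipschitz constant in the $i$-th coordinate be $O(\rho^{-p_i})$, where $p_i\ge1$ and $\rho$ is the peak of the state on the window. Put
$$q=\min\Big\{p_1,\ \max_i\frac{p_i}{n+1-i}\Big\}.$$
Exact rejection of all measurable disturbances with a given bound is possible if and only if $q\ge1$. For $q>1$, the best worst-case hyperexponential rate is $\ln q/\eta$. It is attained globally, with any control amplitude above the disturbance bound. The delayed higher order sliding mode controller studied by Labbadi, Efimov and Fridman is shown to be optimal for its own exponents. For Hölder continuous disturbances that vanish on no interval, and nonzero initial data, its control signal converges to the negative of the disturbance at the same rate.

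## 1. Introduction

Sliding mode control (SMC) cancels a bounded matched disturbance in finite time by means of a discontinuous feedback. A fixed boundary layer removes the discontinuity but leaves a residual error [10], which has motivated layers of state-dependent width [1].

Delayed SMC [2] ties the width to the recent peak of the state. It keeps exact rejection, and finite-time convergence is replaced by a hyperexponential one. Labbadi and coauthors extended this law to arbitrary relative degree using the implicit Lyapunov function (ILF) of [8, 9]. The resulting delayed higher order SMC (HOSMC) is described in [3], where its robustness is investigated.

The convergence estimates in these works are sufficient conditions of Lyapunov–Razumikhin type [7]. They leave a natural question open: *could another feedback, with the same memory and the same gains, converge faster?*

The double integrator $\dot x_1=x_2$, $\dot x_2=u+d$ shows what is at stake. Near the origin, the delayed HOSMC is
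$$u=-k_1\frac{x_1}{\Psi^2}-k_2\frac{x_2}{\Psi},\qquad \Psi=\max\Big\{V(x(t)),\ e^{1-\chi}\max_{s\in[t-\eta,t]}V(x(s))^\chi\Big\},$$
where $V$ is the ILF and $\chi>1$. If $\rho$ is the peak of $|x|$ on the window, the position and velocity gains are at most of orders $\rho^{-2\chi}$ and $\rho^{-\chi}$. The Razumikhin argument gives $|x(t)|\le C\exp(-c\chi^{t/\eta})$.

For arbitrary feedbacks with gains $\rho^{-p_1}$ and $\rho^{-p_2}$, we show that the best possible replacement for the base $\chi$ is
$$q=\min\{p_1,\max\{p_1/2,\,p_2\}\},$$
whenever this number exceeds one. Thus the delayed HOSMC cannot be outrun with its own gains. However, a position gain $\rho^{-\chi}$ is already enough for its rate.

The general formula comes from two obstructions. A short disturbance pulse acts before the feedback can respond, and a small offset in $x_1$ cannot be told apart from a disturbance. Related reasoning underlies Levant's accuracy bounds for real sliding modes [4] and for differentiators [5]. The matching controller combines a boundary layer, nested saturations [11], and derivatives computed from delayed samples, as in [12].

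To my knowledge, no lower bound on the convergence of delayed SMC has been given before. Time-varying delayed feedbacks can achieve fixed-time convergence when there is no disturbance (see, e.g., [13]). The lower bound below covers time-varying feedbacks as well, so it is the disturbance that imposes the limit.

We also prove an identification property. In [3] it is argued from continuity, and illustrated numerically, that the delayed HOSMC should approach $-d$ or an average of it. We establish pointwise convergence and its rate for Hölder continuous $d$. Unlike estimation of the equivalent control [6], this requires no additional filter and no known bound on a derivative of $d$.

## Notation

- $|\cdot|$ is the Euclidean norm, and $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis of $\mathbb R^n$.
- $C_\eta=C([-\eta,0],\mathbb R^n)$ carries the uniform norm $\|\cdot\|$. The components of $\phi\in C_\eta$ are $\phi_i$, and $x_t(\theta)=x(t+\theta)$. The initial function is $x_0$.
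- $r_i=n+1-i$, $G=\operatorname{diag}\{r_i\}$ and $D(s)=\operatorname{diag}\{s^{r_i}\}$.
- $\operatorname{sat}_h(s)=\max\{-h,\min\{h,s\}\}$ and $\ln_+s=\max\{0,\ln s\}$.
- $C$ and $c$ are positive constants that may change from line to line.

## 2. Problem Statement

Consider
$$\dot x(t)=Ax(t)+b\,(u(t)+d(t)),\qquad u(t)=F(x_t),\qquad t\ge0, \tag{1}$$
where $Ax=(x_2,\dots,x_n,0)^\top$ and $b=\mathbf e_n$. The disturbance is measurable, with $\|d\|_\infty\le\Delta$ for a given $\Delta>0$.

**Definition 1.** Let $\mathbf p=(p_1,\dots,p_n)$ with all $p_i\ge1$. A bounded functional $F:C_\eta\setminus\{0\}\to\mathbb R$ belongs to $\mathcal F(\mathbf p)$ if there is $L>0$ such that
$$|F(\phi)-F(\psi)|\le L\sum_{i=1}^n\rho^{-p_i}\|\phi_i-\psi_i\| \tag{2}$$
whenever $0<\rho\le1$ and $\|\phi\|,\|\psi\|\ge\rho$.

Remark 8 shows that nothing is lost by requiring $p_i\ge1$.

Solutions of (1) exist and are unique while $x_t\ne0$. When $x_t=0$, any $u$ with $|u|\le\max\{\sup|F|,\Delta\}$ is admitted. The upper estimates below hold for all such solutions, and the lower estimates use only solutions with $x_t\neq0$ throughout.

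The problem is to find the fastest convergence that a feedback in $\mathcal F(\mathbf p)$ can guarantee for all disturbances. The answer is expressed through
$$q=\min\Big\{p_1,\ \max_{1\le i\le n}\frac{p_i}{r_i}\Big\}. \tag{3}$$

## 3. Preliminaries

### 3.1. Stability definitions

**Definition 2.** The system (1) *has rate* $\varkappa>0$ if the origin is Lyapunov stable uniformly in $d$, and for every $s>0$ there are $C,c>0$ such that
$$|x(t)|\le C\exp(-c\,e^{\varkappa t}),\qquad t\ge0,$$
for all solutions with $\|x_0\|\le s$ and $\|d\|_\infty\le\Delta$.

Global uniform hyperexponential stability with decay rate $\varkappa$, as defined in [3], implies this property. Conversely, this property implies that stability with every smaller decay rate.

### 3.2. ILF-based delayed HOSMC

Let $P\succ0$ and $K\in\mathbb R^{1\times n}$, put $A_K=A+bK$, and assume
$$PG+GP\succ0,\qquad z^\top P(A_Kz+bd)<0\quad\text{for } z^\top Pz=1,\ |d|\le\Delta. \tag{4}$$
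These are the inequalities that the LMI tuning of [9, 3] is designed to provide. Taking $d=0$ shows that $A_K$ is Hurwitz.

The ILF $V(x)$ is the positive solution of $x^\top D(V^{-1})PD(V^{-1})x=1$, with $V(0)=0$. It is continuous, it is smooth off the origin, and $V(D(s)x)=sV(x)$. Hence
$$c\min\{V,V^n\}\le|x|,\qquad |x_i|\le CV^{r_i},\qquad |\partial V/\partial x_i|\le CV^{1-r_i}. \tag{5}$$

For $\chi>1$, the delayed HOSMC is
$$F(\phi)=KD(\Psi^{-1})\phi(0),\qquad \Psi=\max\{V(\phi(0)),\,g(M)\}, \tag{6}$$
where $M=\max_\theta V(\phi(\theta))$ and $g(M)=e^{1-\chi}\min\{M,M^\chi\}$.

By (5), $|u|\le CV/\Psi\le C$. It follows, again by (5), that $V(x(t))$ is Lipschitz in $t\ge0$. When $\Psi=V>0$, implicit differentiation with $z=D(V^{-1})x$ gives
$$\dot V=\frac{2z^\top P(A_Kz+bd)}{z^\top(PG+GP)z}\le-\beta \tag{7}$$
for a constant $\beta>0$, by (4) and compactness.

## 4. Design of a rate-optimal delayed control

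Let $q>1$ and $U>\Delta$. By (3), $p_1\ge q$, and there is an index $m$ with $p_m\ge qr_m$. The control will estimate the state from $x_1$ and $x_m$. The other coordinates enter only through $\|x_t\|$.

The design parameters are $h>0$, $\delta\in(0,\frac1{4n}]$, $s_0\in(0,1]$ and an integer $k_0$. In this section and in Section 5.2, the constants $C,C_1,C_2,C_3$ do not depend on them.

### 4.1. State estimate

For $0<\varepsilon\le\min\{1,\eta/n\}$, define a linear map $\phi\mapsto\hat x=H_\varepsilon\phi$ as follows.

Let $\pi$ be the polynomial of degree at most $n-m$ that interpolates $\phi_m$ at $0,-\varepsilon,\dots,-(n-m)\varepsilon$. Set $\hat x_{m+l}=\pi^{(l)}(0)$ for $0\le l\le n-m$.

If $m\ge2$, let $\varpi$ be the polynomial of degree at most $m-2$ that interpolates
$$\theta\mapsto\phi_1(\theta)-\int_0^\theta\frac{(\theta-s)^{m-2}}{(m-2)!}\,\phi_m(s)\,ds$$
at $0,-\eta/n,\dots,-(m-2)\eta/n$. Set $\hat x_{1+l}=\varpi^{(l)}(0)$ for $0\le l\le m-2$.

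**Lemma 3.** *We have $|H_\varepsilon\phi|\le C(\|\phi_1\|+\varepsilon^{1-r_m}\|\phi_m\|)$. Along any trajectory of the plant with $|u|\le U$,*
$$|H_\varepsilon x_t-x(t)|\le C\varepsilon\qquad\text{if } t\ge\eta\ \text{ or }\ \|x_0\|\le\varepsilon^n .$$

*Proof.* By scaling, $|\pi^{(l)}(0)|$ is at most $C\varepsilon^{-l}$ times the largest absolute nodal value. The nodes of $\varpi$ are fixed. This gives the first bound.

Let $t\ge\eta$. Taylor's formula with integral remainder shows that $\hat x_j=x_j(t)$ for $j<m$. Since $|\dot x_n|\le U+\Delta$, the function $x_m(t+\theta)$ differs from its Taylor polynomial of degree $n-m$ by at most $C|\theta|^{n-m+1}$. Therefore $|\hat x_{m+l}-x_{m+l}(t)|\le C\varepsilon^{n-m+1-l}\le C\varepsilon$.

For $t<\eta$, the same argument applies once $x_0(\theta)$ is replaced by $e^{A\theta}x(0)$. This replacement changes $H_\varepsilon x_t$ by at most $C\varepsilon^{1-n}\|x_0\|$. ∎

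### 4.2. Sliding variable

Away from the origin we use the nested saturations of [11]. Put
$$y_j=\sum_{l=0}^{n-1-j}\binom{n-1-j}{l}x_{j+l}\quad(1\le j\le n-1),\qquad a_j=\binom{n-1}{j-1}\quad(1\le j\le n).$$
Pascal's rule gives
$$\dot y_j=x_n+\sum_{l>j}y_l,\qquad x_n+\sum_jy_j=a^\top x. \tag{8}$$
With $h_j=4^jh$, define
$$\alpha_0=0,\qquad \alpha_j=\operatorname{sat}_{h_j}(y_j+\alpha_{j-1}),\qquad \sigma(x)=x_n+\alpha_{n-1}.$$

Near the origin $\sigma=a^\top x$, and sliding on this surface would be only exponentially fast. We accelerate it by a logarithmic factor:
$$\lambda(s)=\big(1+\delta\ln_+(s_0/s)\big)^2,\qquad \sigma_\varepsilon(x)=\sigma(x)+\sum_{j<n}a_j\Big(\lambda\big(\max\{|x|,\varepsilon\}\big)^{n-j}-1\Big)x_j .$$

Put $\mu(s)=s\lambda(s)^{n-1}$. Since $|s\lambda'(s)|\le2\delta\lambda(s)$, the function $\sigma_\varepsilon$ is globally Lipschitz with constant $C\lambda(\varepsilon)^{n-1}$. For the same reason,
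$$\mu(s)\le\mu(s')\sqrt{s/s'}\qquad\text{for } s\le s'. \tag{9}$$

### 4.3. Control law

Let $\varepsilon_k=e^{-qk}$, and take $k_0$ with $\varepsilon_{k_0}\le\min\{s_0,\eta/n\}$. For integers $k\ge k_0$, set
$$F_k(\phi)=-U\operatorname{sat}_1\!\left(\frac{\sigma_{\varepsilon_k}(H_{\varepsilon_k}\phi)}{\mu(\varepsilon_k)}\right).$$
Extend $F_k$ to real $k\ge k_0$ by linear interpolation, and define
$$F(\phi)=F_{k(\phi)}(\phi),\qquad k(\phi)=\max\{k_0,\,-\ln\|\phi\|\}. \tag{10}$$

Thus $F(\phi)$ is a convex combination of at most two of the original $F_k(\phi)$. Their scales $\varepsilon=\varepsilon_k$ will be called *active*. They satisfy
$$\min\{\varepsilon_{k_0},(\|\phi\|/e)^q\}\le\varepsilon\le\min\{\varepsilon_{k_0},(e\|\phi\|)^q\}. \tag{11}$$

**Lemma 4.** *The feedback (10) belongs to $\mathcal F(\mathbf p)$, and $|F|\le U$. Moreover, there is $C_1$ with the following property. Suppose that, with the same sign for every active $\varepsilon$,*
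$$\pm\sigma_\varepsilon(x(t))\ge C_1\mu(\varepsilon),$$
*and that $t\ge\eta$ or $\|x_0\|\le\varepsilon^n$. Then $u(t)=\mp U$.*

*Proof.* For integer $k$, Lemma 3 and the Lipschitz bound on $\sigma_\varepsilon$ give
$$|F_k(\phi)-F_k(\psi)|\le C\big(\varepsilon_k^{-1}\|\phi_1-\psi_1\|+\varepsilon_k^{-r_m}\|\phi_m-\psi_m\|\big).$$
Let $\|\phi\|,\|\psi\|\ge\rho$. By (11), the active scales are at least a fixed multiple of $\rho^q$. Also $|k(\phi)-k(\psi)|\le\|\phi-\psi\|/\rho$, and the interpolation is $2U$-Lipschitz in $k$. Since $p_1\ge q$, $p_m\ge qr_m$ and all $p_i\ge1$, (2) follows.

Under the hypotheses of the last claim, Lemma 3 gives $|\sigma_\varepsilon(H_\varepsilon x_t)-\sigma_\varepsilon(x(t))|\le C\mu(\varepsilon)$. Take $C_1=C+1$. ∎

## 5. Main results

### 5.1. The speed limit

**Theorem 5.** *Let $F\in\mathcal F(\mathbf p)$. There are arbitrarily small initial functions, and disturbances with $\|d\|_\infty\le\Delta/2$, for which the solution of (1) satisfies, for some $C$ and all $t\ge0$,*
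$$\|x_t\|\ge\begin{cases}\exp(-Cq^{t/\eta}),&q>1,\\ \exp(-C(1+t)),&q=1,\\ 1/C,&q<1.\end{cases}$$
*In particular, (1) has no rate above $\ln q/\eta$.*

*Proof.* Fix $\rho_0\in(0,1]$ with $\rho_0^q\le\eta/2$, and put
$$c_0=\min\Big\{\frac14,\ \frac{\Delta}{6+6nL}\Big\},\qquad \rho_{k+1}=\min\{\rho_k,\,c_0\rho_k^q\}.$$
We construct a solution with $\|x_0\|\le3\rho_0$, and times $0=t_0<t_1<\cdots$, such that
$$|x(t_k)|\ge\rho_k,\qquad \eta-\rho_k^q\le t_{k+1}-t_k\le\eta. \tag{12}$$
Once $|x(t_k)|\ge\rho_k$, every continuation has $\|x_t\|\ge\rho_k$ on $[t_k,t_k+\eta]$. On that interval the solution therefore exists and is unique, and (2) applies with $\rho=\rho_k$.

*Case 1: $q=\max_ip_i/r_i$.* Take $x_0\equiv\rho_0\mathbf e_1$. Suppose that the solution is constructed up to $t_k$, and put
$$\tau=\rho_k^q,\qquad J=[t_k+\eta-\tau,\ t_k+\eta].$$
Let $x^\pm$ be the continuations with $d=0$ between $t_k$ and $J$, and $d=\pm\Delta/2$ on $J$.

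The difference $\tilde x=x^+-x^-$ vanishes before $J$. With $E=\max_J|\tilde x_n|$, repeated integration gives $|\tilde x_i|\le\tau^{r_i-1}E$ on $J$. Since $\rho_k^{-p_i}\le\tau^{-r_i}$, (2) yields
$$|F(x_t^+)-F(x_t^-)|\le nLE/\tau,\qquad t\in J.$$
Integrating the equation for $\tilde x_n$ over $J$, we obtain $E\ge\Delta\tau-nLE$. Hence one of $x^\pm$ satisfies
$$|x_n(t_{k+1})|\ge\frac{\Delta\tau}{2+2nL}\ge\rho_{k+1}$$
at some $t_{k+1}\in J$. Keep that continuation up to $t_{k+1}$ and repeat.

*Case 2: $q=p_1$.* Now $q\ge1$, so $\rho_{k+1}=c_0\rho_k^q\le\rho_k/4$. Put $t_k=k\eta$.

We define auxiliary functions $x^k$ with $|x_1^k(t_k)|\ge2\rho_k$, starting from $x^0\equiv2\rho_0\mathbf e_1$ on $[-\eta,0]$. Given $x^k$ on $[-\eta,t_k]$, extend it to $t_{k+1}$ by solving (1) with $d=0$. Then translate the whole function:
$$x^{k+1}=x^k+v_{k+1}\mathbf e_1\quad\text{on }[-\eta,t_{k+1}].$$
Here $v_{k+1}=\pm2\rho_{k+1}$ has the sign of $x_1^k(t_{k+1})$, with either sign allowed at zero. This gives $|x_1^{k+1}(t_{k+1})|\ge2\rho_{k+1}$.

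Let $S_k=\sum_{j>k}v_j$, so that $|S_k|\le3\rho_{k+1}\le\rho_k$. The formulas $x=x^k+S_k\mathbf e_1$ on $[-\eta,t_{k+1}]$ are consistent. They define a function $x$ that satisfies (12).

Because $A\mathbf e_1=0$, this function solves (1) with
$$d(t)=F(x_t^k)-F(x_t),\qquad t\in[t_k,t_{k+1}).$$
Both histories have norm at least $\rho_k$, and they differ only in the first component. Therefore
$$|d(t)|\le L\rho_k^{-p_1}|S_k|\le3Lc_0\le\Delta/2 .$$

*Conclusion.* By (12), $\|x_t\|\ge\rho_k$ on $[t_k,t_{k+1}]$. If $q<1$ and $\rho_0$ is small, then $\rho_k=\rho_0$ for all $k$. If $q\ge1$, then $\sum_k\rho_k^q<\infty$, so $k\le t/\eta+C$ on this interval. It remains to note that $-\ln\rho_k\le C(1+k)$ for $q=1$, and $-\ln\rho_k\le Cq^k$ for $q>1$. ∎

**Remark 6.** Time invariance was not used. The theorem holds for $F(t,\phi)$ that is measurable in $t$, bounded, and satisfies (2) uniformly in $t$.

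If $F$ is merely Lipschitz on each set $\{\|\phi\|\ge\rho\}$, Case 1 with $\tau=\eta/2$ still produces some $\rho_{k+1}>0$ at every step. So the loss of finite-time convergence in [2, 3] cannot be avoided by any such feedback, however fast its gains grow.

**Remark 7.** If all $p_i$ equal $p>1$, smoothness of the disturbance does not raise the limit. In Case 1, take $\tau=\tau_k=\min\{1,\eta/2\}/(k+1)^2$. Replace the pulse by a fixed nonnegative smooth bump, rescaled to $J$ and to the height $e^{-k}\Delta/2$, and let each chosen bump run to its end. Every derivative of $d$ is then bounded. The same computation gives $\rho_{k+1}=c\,e^{-k}\tau_k\rho_k^p$. Hence $-\ln\rho_k\le Cp^k$, and $\sum_k\tau_k<\infty$ gives the same conclusion.

**Remark 8.** If (2) holds with some $p_j<1$, exact rejection is impossible. For $\phi\ne0$, choose the sign so that $\|\phi\pm s\mathbf e_j\|\ge s$ for all $s>0$. Integrating (2) along this ray gives
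$$|F(\phi)-F(\phi\pm s\mathbf e_j)|\le Ls^{1-p_j}/(1-p_j),\qquad 0<s\le1.$$
Hence the cluster values of $F$ at $0$ lie in two intervals of arbitrarily small length, centered at $F(\pm s\mathbf e_j)$. The cluster set is connected, because punctured balls of $C_\eta$ are connected. So $F$ extends continuously to $0$. For a constant $d\neq-F(0)$, the solutions of the resulting continuous equation cannot tend to zero.

### 5.2. The limit is attained

**Theorem 9.** *Let $U>\Delta$.*

*(a) If $q>1$, the parameters of (10) can be chosen so that (1) has rate $\ln q/\eta$.*

*(b) If $q=1$, there is $F\in\mathcal F(\mathbf p)$ with $|F|\le U$ for which the origin is uniformly Lyapunov stable and all solutions converge exponentially, uniformly in $d$ and on bounded sets of initial functions.*

*Proof.* Let $q>1$. Below, "eventually" means after a time that is bounded uniformly in $d$ and in $x_0$ from a bounded set. The parameters are fixed in the order $h,\delta,s_0,k_0$.

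*Step 1: reaching a neighborhood of the origin.* The difference $\sigma_\varepsilon-\sigma$ vanishes for $|x|\ge s_0$. Elsewhere its modulus is at most $C\mu(|x|)\le Cs_0$. Active scales satisfy $\mu(\varepsilon)\le\mu(s_0)=s_0$. By Lemma 4, there is $C_2$ such that
$$u=-U\operatorname{sign}\sigma(x)\qquad\text{whenever } t\ge\eta,\ |\sigma(x)|\ge C_2s_0 .$$
We will take $C_2s_0\le h$. Then $|x_n|\ge2h_{n-1}$ forces $u=-U\operatorname{sign}x_n$, so eventually $|x_n|\le2h_{n-1}$.

Almost everywhere, $\dot\alpha_{n-1}$ is the sum of those $\dot y_j$ for which the levels $j,\dots,n-1$ are all unsaturated. An unsaturated level $l$ has $|y_l|\le2h_l$. By (8), eventually $|\dot\alpha_{n-1}|\le Ch$. Fix $h$ so that this bound is at most $(U-\Delta)/2$. Since $\dot\sigma=u+d+\dot\alpha_{n-1}$, eventually $|\sigma|\le C_2s_0\le h$.

We have $\dot y_{n-1}=-\alpha_{n-1}+\sigma$. Suppose that eventually $\dot y_j=-\alpha_j+\sigma$. When $|y_j|\ge3h_{j-1}$, we have $\alpha_j\operatorname{sign}y_j\ge2h$, so eventually $|y_j|\le3h_{j-1}$. From then on $\alpha_j=y_j+\alpha_{j-1}$. For $j\ge2$, (8) then gives
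$$\dot y_{j-1}=y_j+\dot y_j=-\alpha_{j-1}+\sigma.$$
By induction, eventually $\dot y_j=-(y_1+\dots+y_j)+\sigma$ for all $j$. This linear system is Hurwitz. Hence there is $C_3\ge1$ such that eventually
$$\|x_t\|\le C_3s_0. \tag{13}$$

*Step 2: a shrinking invariant set.* Write $\bar z=(z_1,\dots,z_{n-1})$. Let $\bar A$ be the companion matrix of $(s+1)^{n-1}$, and let $S\succ0$ solve $\bar A^\top S+S\bar A=-I$. For a small $\gamma>0$, put
$$\Omega=\{z\in\mathbb R^n:\ \bar z^\top S\bar z\le1,\ |a^\top z|\le\gamma\}.$$
For $n=1$ the first constraint is absent. Choose $\Gamma\ge1$ so that $|z|\le\Gamma$ on $\Omega$ and the ball $|z|\le1/\Gamma$ lies in the interior of $\Omega$.

**Claim.** *There are $\gamma,\nu,\delta>0$ and $\ell_*\ge1$, independent of $s_0$ and $k_0$, with the following property. Let $t_0\ge\eta$, and let $\ell\ge\ell_*$ be a nondecreasing $C^1$ function on $[t_0-\eta,\infty)$ such that, for $t\ge t_0$,*
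$$\dot\ell\le\nu\lambda(e^{-\ell}),\qquad q\,\ell(t-\eta)-\ell(t)\ge(\sqrt q-1)\sqrt{\ell(t)}. \tag{14}$$
*Put $R=e^{-\ell}$, $\Lambda=\lambda(R)$ and $z_j=\Lambda^{n-j}x_j/R$. If $z$ is in the interior of $\Omega$ on $[t_0-\eta,t_0]$, it stays there. In particular, $|x(t)|\le\Gamma e^{-\ell(t)}$ for $t\ge t_0$.*

To prove the claim, note that $1\le\Lambda\le(1+\ell)^2$ and $0\le\dot\Lambda/\Lambda\le2\dot\ell$. Therefore
$$\dot z=\Lambda(Az+\xi)+e^{\ell}b\,(u+d),\qquad |\xi|\le2n\nu|z|. \tag{15}$$
Suppose that $z$ first reaches $\partial\Omega$ at a time $t$.

If $\bar z^\top S\bar z=1$, substitute $z_n=a^\top z-\sum_{j<n}a_jz_j$ into (15). This gives
$$\tfrac{d}{dt}\,\bar z^\top S\bar z\le\Lambda\big(-|\bar z|^2+C\gamma+C\nu\Gamma\big).$$
Fix first $\gamma$ and then $\nu$ so small that the right-hand side is negative on this face.

Now let $|a^\top z|=\gamma$. Since $\|x_t\|\le\Gamma R(t-\eta)$, (11) and (14) show that every active scale satisfies
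$$\varepsilon/R\le(e\Gamma)^q\exp\big(-(\sqrt q-1)\sqrt\ell\big).$$
For large $\ell_*$ this is below one, and (9) gives
$$\frac{\mu(\varepsilon)}R\le(1+\ell)^{2n-2}\sqrt{\varepsilon/R}\le\min\Big\{\frac1\Gamma,\ \frac{\gamma}{2C_1}\Big\}. \tag{16}$$

On $\partial\Omega$ we have $R/(\Gamma\Lambda^{n-1})\le|x|\le\Gamma R$. As $\varepsilon\Lambda^{n-1}\le\mu(\varepsilon)$, (16) implies $\varepsilon\le|x|$. The function $\sqrt{\lambda(s)}$ is $\delta$-Lipschitz in $\ln s$, so
$$\big|\sqrt{\lambda(|x|)}-\sqrt\Lambda\big|\le\delta\big(\ln\Gamma+(n-1)\ln\Lambda\big)\le C\delta\sqrt\Lambda .$$
For large $\ell_*$, none of the $\alpha_j$ is saturated at $x$. Consequently
$$\sigma_\varepsilon(x)=\sum_ja_j\lambda(|x|)^{n-j}x_j,\qquad |\sigma_\varepsilon(x)/R-a^\top z|\le C\delta .$$
Fix $\delta$ with $C\delta\le\gamma/2$. By (16) and Lemma 4, $u=-U\operatorname{sign}(a^\top z)$. Then (15) gives, for large $\ell_*$,
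$$\tfrac d{dt}|a^\top z|\le C(1+\ell)^2-e^\ell(U-\Delta)<0 .$$

The control is continuous near $t$, since $x_t\ne0$. So in both cases the strict inequality holds almost everywhere just before $t$. This contradicts the choice of $t$ and proves the claim.

*Step 3: convergence.* Put $\ell_0=-\ln(\Gamma C_3s_0)$, choose $t_0\ge\eta$ at which (13) holds, and take
$$\ell(t)=\ell_0+\nu(t-t_0).$$
Fix $s_0$ so small that $C_2s_0\le h$, $\ell_0-\nu\eta\ge\ell_*$ and (14) holds. Then fix $k_0$. On $[t_0-\eta,t_0]$ we have $R\ge s_0$, hence $\Lambda=1$ and $|z|\le1/\Gamma$. By the claim, $x$ tends to zero exponentially, uniformly on bounded sets.

*Step 4: the rate.* Take
$$\ell(t)=B+w+\sqrt w,\qquad w=q^{(t-t_1)/\eta},\qquad B\ge\ell_* .$$
The second condition in (14) holds, because
$$q\,\ell(t-\eta)-\ell(t)=(q-1)B+(\sqrt q-1)\sqrt w\ge(\sqrt q-1)\sqrt{\ell(t)} .$$
The first holds for large $B$, because $\dot\ell\le\ell\ln q/\eta$ while $\lambda(e^{-\ell})$ grows quadratically in $\ell$.

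On $[t_1-\eta,t_1]$ we have $\ell\le B+2$. By Step 3, $t_1\ge\eta$ can be chosen, uniformly on bounded sets, so that $|z|\le1/\Gamma$ there. The claim gives
$$|x(t)|\le\Gamma\exp\big(-q^{(t-t_1)/\eta}\big),\qquad t\ge t_1 .$$
Before $t_1$ the state is uniformly bounded, since $u$ is bounded.

*Step 5: stability.* Use the claim with an arbitrary constant $\ell\ge\ell_*$ and with $t_0=0$. The restriction $t_0\ge\eta$ was needed only for Lemma 4.

At a first contact with $\partial\Omega$ we have $\|x_t\|\ge R/(\Gamma\Lambda^{n-1})$. By (11), the active scales are then at least some $\underline\varepsilon(\ell)>0$. So Lemma 4 still applies if $\|x_0\|\le\underline\varepsilon(\ell)^n$. Hence every sufficiently small $x_0$ gives $|x(t)|\le\Gamma e^{-\ell}$ for all $t\ge0$. This proves (a).

*The case $q=1$.* Use (10) with $\delta=0$ and $\varepsilon_k=\vartheta e^{-k}$, where $\vartheta>0$ is small. Then $\lambda\equiv1$ and $\mu(\varepsilon)=\varepsilon$. Lemma 4 and Step 1 are unchanged.

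The second condition in (14) served only to obtain (16). For the affine and constant $\ell$ of Steps 3 and 5, (16) now follows from $\varepsilon/R\le\vartheta\,\Gamma e^{1+\nu\eta}$. These two steps prove (b). ∎

### 5.3. Optimality of the delayed HOSMC and identification of the disturbance

**Theorem 10.** *Assume (4), let $\chi>1$, and consider (1) with the control (6).*

*(a) The feedback belongs to $\mathcal F(n\chi,(n-1)\chi,\dots,\chi)$, and the system has rate $\ln\chi/\eta$. No feedback in this class has a larger rate.*

*(b) Let $x_0\ne0$, and let $d$ be uniformly continuous on $[0,\infty)$ and vanish on no interval. Then $u$ is continuous and $u(t)+d(t)\to0$. If $d$ is also uniformly Hölder continuous, then*
$$|u(t)+d(t)|\le C\exp(-c\chi^{t/\eta}).$$

*(c) Let $x_0\neq0$, and let $d$ be uniformly Hölder continuous. Suppose that, for some $c_1,N>0$, $\max_{[t-\tau,t]}|d|\ge c_1\tau^N$ for all $t\ge1$ and $\tau\in(0,1]$. Then*
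$$\ln\ln\frac1{\|x_t\|}=\frac{\ln\chi}{\eta}\,t+O(1)\qquad\text{as } t\to\infty .$$

Part (c) covers all nonzero constants and sinusoids bounded by $\Delta$, however small their amplitude.

*Proof.* (a) Let $\|\phi\|,\|\psi\|\ge\rho$. By (5), both histories have $g(M)\ge v:=c\rho^\chi$. So replacing $V$ by $V_v=\max\{V,v\}$ does not change $\Psi$ at either of them. By (5) again, $|\partial\ln V_v/\partial x_i|\le Cv^{-r_i}$. Therefore
$$|\ln\Psi(\phi)-\ln\Psi(\psi)|\le C\sum_iv^{-r_i}\|\phi_i-\psi_i\| .$$
Suppose, say, that $\Psi(\psi)\le\Psi(\phi)$. Since $|\psi_i(0)|\le C\Psi(\psi)^{r_i}$,
$$\left|\frac{\phi_i(0)}{\Psi(\phi)^{r_i}}-\frac{\psi_i(0)}{\Psi(\psi)^{r_i}}\right|\le v^{-r_i}\|\phi_i-\psi_i\|+C\ln\frac{\Psi(\phi)}{\Psi(\psi)} .$$
This proves (2) with $p_i=\chi r_i$. For these exponents $q=\chi$, and Theorem 5 excludes larger rates.

The upper estimate is the Razumikhin argument of [2, 7], recalled here with its rate. Write $V(t)$ and $M(t)$ for the values along a solution. By (7), $\dot V\le-\beta$ whenever $V>g(M)$. As $g(M)<M$ for $M>0$, the function $M(t)$ is nonincreasing, which gives stability. Moreover,
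$$M(t)\le\bar M\quad\Longrightarrow\quad M(t+\eta+\bar M/\beta)\le g(\bar M).$$
The iterates $\bar M_{k+1}=g(\bar M_k)$ are summable and satisfy $\bar M_{k+1}\le\bar M_k^\chi$. Hence, uniformly on bounded sets,
$$M(t)\le C\exp(-c\chi^{t/\eta}). \tag{17}$$

(b) Suppose that $T>0$ is the first time with $x_T=0$. Just before $T$ we have $x_t\ne0$ and $x(t)=0$. There $u=0$, and so $d=0$, which is excluded. Thus $x_t\ne0$ for all $t$, and $u$ is continuous.

Put $R=g(M)>0$. The function $M$ is Lipschitz for $t\ge\eta$, because $V$ is Lipschitz for $t\geq0$. So for large $t$,
$$|\dot R|\le CM^{\chi-1}\le\beta/2 .$$
By (7), $V-R$ then decreases at a rate of at least $\beta/2$ while it is positive. After a finite time, therefore, $\Psi=R$. From then on $z=D(R^{-1})x$ is bounded, $u=Kz$, and
$$R\dot z=A_Kz+bd-\dot R\,Gz .$$

Fix a large $t$, and put $\bar M=M(t-1)<1$. Let $\zeta(s)=z(s)+A_K^{-1}b\,d(t)$. Since $b^\top A_K=K$, we have $KA_K^{-1}b=1$, and hence $K\zeta(t)=u(t)+d(t)$.

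Let $\omega$ be the modulus of continuity of $d$. On the interval $[t-\bar M^{1/2},t]$,
$$R\dot\zeta=A_K\zeta+f,\qquad |f|\le\omega(\bar M^{1/2})+C\bar M^{\chi-1},\qquad R\le\bar M .$$
In the time variable $\int ds/R(s)$, this is a Hurwitz linear system running for a time of at least $\bar M^{-1/2}$. Consequently
$$|u(t)+d(t)|\le C\Big(\exp(-c\bar M^{-1/2})+\omega(\bar M^{1/2})+\bar M^{\chi-1}\Big).$$
Both assertions now follow from (17).

(c) Part (b) applies. Take a large $t_0$ with $0<V(t_0)\le M(t_0)<1$, and put $\tau_k=2^{-k-1}\min\{1,\eta\}$. Choose successively
$$t_{k+1}\in[t_k+\eta-\tau_k,\ t_k+\eta]\qquad\text{with}\quad|d(t_{k+1})|\ge c_1\tau_k^N .$$
If $t_0$ is large enough, (b) gives $|u(t_{k+1})|\ge c_1\tau_k^N/2$ for all $k$.

We have $|u|\le CV/\Psi$ and $\Psi(t_{k+1})\ge g(V(t_k))$. Therefore
$$V(t_{k+1})\ge c\,2^{-Nk}V(t_k)^\chi,$$
and so $-\ln V(t_k)\le C\chi^k$. Since $t_k=k\eta+O(1)$, we obtain $M(t)\ge\exp(-C\chi^{t/\eta})$. Together with (17) and (5), this proves (c). ∎

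## 6. Example

The simulations in [3] use $n=3$, $\chi=1.1$, $\eta=0.1$ and $d(t)=\sin10t$. Take these values, with gains satisfying (4), and without noise or mismatched perturbations. By Theorem 10, every solution with $x_0\neq0$ has the exact rate $10\ln1.1\approx0.95$, and $u+d$ decays at least at that rate.

Theorems 5 and 9 give the following comparison.

| $(p_1,p_2,p_3)$ | $q$ | Optimal rate | Comment |
|---|---|---|---|
| $(3.3,\ 2.2,\ 1.1)$ | $1.1$ | $0.95$ | exponents of the delayed HOSMC |
| $(1.1,\ 1,\ 1.1)$ | $1.1$ | $0.95$ | same rate with smaller exponents |
| $(3.3,\ 1,\ 1)$ | $1.1$ | $0.95$ | same rate with one exponent above one |
| $(1.1,\ 100,\ 100)$ | $1.1$ | $0.95$ | limited by the offset in $x_1$ |
| $(3.3,\ 1,\ 3.3)$ | $3.3$ | $11.94$ | same largest exponent as the delayed HOSMC |

In general, if only the largest exponent $n\chi$ is prescribed, the control (10) exceeds the rate of the delayed HOSMC by exactly $\ln n/\eta$. These figures are asymptotic rates and do not compare transients.

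## 7. Conclusions

For integrator chains with exact measurements and an ideal actuator, the number $q$ in (3) determines what a bounded delayed feedback with power-law gains can guarantee against a bounded matched disturbance. Exact rejection is impossible for $q<1$. Convergence is at best exponential for $q=1$. For $q>1$ it is hyperexponential, with optimal rate $\ln q/\eta$.

The delayed HOSMC meets this limit for its own exponents. Under the assumptions of Theorem 10, it also identifies the disturbance at that rate. The optimal rate for unequal exponents and smooth disturbances remains open, because the disturbance in Case 2 of Theorem 5 need not be smooth.
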